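# Gradient descent does not sample the posterior of an overparametrized quadratic network: a three-quarters law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a one-hidden-layer network with quadratic activation, input dimension $d$ and width $m=\kappa d$. It is trained on $n=\alpha d^2$ Gaussian inputs, labelled without noise by a Gaussian teacher of the same architecture. Maillard et al. (2024) conjectured that gradient descent started from the prior samples the posterior, so that its average over initializations is Bayes-optimal.

We disprove this conjecture, and find the law that replaces it when the number of samples per parameter, $\alpha/\kappa$, is below a small constant. Here $\kappa$ is bounded below and $\alpha<1/2$ is bounded away from $1/2$. The regime contains every width at small $\alpha$, and every $\alpha<1/2$ at large width. Kernel regression has error $1-2\alpha$. To leading order, the Bayes estimator lowers this error by a fraction $4\alpha^2/\kappa$, and averaged gradient descent by a fraction $3\alpha^2/\kappa$. Both correct the kernel estimator in the same explicit direction, but gradient descent goes only half of the way. The result holds for discrete gradient descent run to convergence, at any fixed learning rate up to $\kappa/(2\alpha)$.

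## 1 Introduction

A network with more parameters than samples can fit its training set in many ways, and the random initialization decides which fit gradient descent returns. It has often been suggested that the outcome resembles a draw from the Bayesian posterior, and that an ensemble of trained networks resembles the posterior mean (Wilson and Izmailov, 2020; Mingard et al., 2021). For noiseless linear models with a Gaussian prior this is exactly true (Matthews et al., 2017). Testing it for a network that learns features requires control of both the posterior and the end point of training.

Maillard, Troiani, Martin, Krzakala and Zdeborová (2024) found a model in which the comparison can be made. They computed the Bayes-optimal error of a quadratic network of extensive width learned from quadratically many samples. In their noiseless simulations, one run of gradient descent had about twice this error, as a posterior sample would, and the average of many runs came very close to it. They conjectured that randomly initialized gradient descent samples the posterior, and that its average is Bayes-optimal. If true, this would make plain gradient descent an optimal learning algorithm for a non-convex problem.

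**Our contributions –** We show that the conjecture is false. Our results concern the noiseless model in the limit $d\to\infty$, with $\kappa\ge\kappa_0$, $\alpha\le\alpha_0<1/2$, and $\alpha/\kappa$ below a constant that depends on $(\kappa_0,\alpha_0)$.

- We identify both estimators to the first order beyond the kernel estimator. For an explicit matrix $B$ computed from the data, the posterior mean adds $B$ to it, and averaged gradient descent adds $B/2$.
- Averaged gradient descent therefore obtains three quarters of the possible improvement over kernel regression, up to a relative error $O((\alpha/\kappa)^{1/5})$. The gap to the Bayes error does not vanish with the dimension. It is present for every $\kappa>0$ at small $\alpha$, including the non-convex case $\kappa<1$.
- For fixed $\alpha<1/2$ and large $\kappa$, we compute the error of any finite ensemble of runs to order $1/\kappa$. A single run has strictly more than twice the Bayes error.

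**Further related works –** Xu et al. (2025) proved the formula of Maillard et al. for the Bayes error, in the presence of label noise. Erba et al. (2025) analyzed empirical risk minimization with weight decay for students of width at least $d$, where the problem becomes convex. Nguyen, Lu and Sen (2026) proved universality for a fixed number of message passing iterations. The closest work on the dynamics is by Martin, Biroli and Bach (2026). They derive non-rigorous mean-field equations for a Gaussian surrogate of the model and analyze them at long times under regularization. They leave open a full description of the unregularized case. We know of no earlier proof or disproof of the sampling conjecture.

For most architectures, ensembles differ from the posterior already at infinite width, because the tangent kernel differs from the prior covariance (Lee et al., 2019; He et al., 2020). In the quadratic model the two are proportional, so this obstruction is absent. Finite-width corrections to both procedures are developed by Roberts, Yaida and Hanin (2022) for a fixed data set, whereas here $n$ is proportional to the number of parameters. The link between factorized gradient descent and entropic mirror descent is exact for commuting measurements (Gunasekar et al., 2017; Wu and Rebeschini, 2021; Li et al., 2022). It explains our factor $1/2$, although our measurements do not commute.

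## 2 Setting

Let $x_1,\dots,x_n$ and $w_1^\star,\dots,w_m^\star$ be independent $\mathcal N(0,I_d)$ vectors, and let $X\in\mathbb R^{d\times n}$ have columns $x_i$. To weights $(w_k)$ we associate the matrix $W\in\mathbb R^{d\times m}$ with columns $w_k/\sqrt m$, and $S=WW^\top$. The network and the labels are
$$f_W(x)=\frac1{md}\sum_{k=1}^m(w_k\cdot x)^2=\frac{x^\top Sx}{d},\qquad y_i=f_{W^\star}(x_i).$$
The data set is $\mathcal D=(X,y)$. We let $d\to\infty$ with $n/d^2\to\alpha$ and $m/d\to\kappa$.

**The error –** Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$. Following Maillard et al., the error of an estimator is
$$\mathrm{MSE}(\hat S)=\kappa\,\mathbb E\operatorname{tr}(S^\star-\hat S)^2 .$$
Its minimum, the MMSE, is attained by $\hat S^{\rm BO}=\mathbb E[S^\star\mid\mathcal D]$.

**Gradient descent –** The student starts from an independent copy $W_0$ of $W^\star$. It runs gradient descent in the variables $(w_k)$ on the loss $\frac14\sum_i(f_W(x_i)-y_i)^2$, with a learning rate $\tau>0$ that does not depend on $d$. Put $h=2\tau/m$ and index the steps by $t\in h\mathbb N$. The iteration is
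$$W_{t+h}=\Big(I-\frac h2G_t\Big)W_t,\qquad G_t=\frac1d\sum_{i=1}^n r_{t,i}\,x_ix_i^\top,\qquad r_{t,i}=f_{W_t}(x_i)-y_i. \tag{1}$$
Let $S_\infty=\lim_t W_tW_t^\top$ if the iteration converges to zero loss, and $S_\infty=I$ otherwise. The averaged gradient descent estimator is $\hat S^{\rm AGD}=\mathbb E[S_\infty\mid\mathcal D]$.

## 3 Main results

**Notations –** We use $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, the associated norm $\|M\|$, and $\|M\|_{L^2}=(\mathbb E\|M\|^2)^{1/2}$. The subscript $F$ marks the unnormalized Frobenius norm and inner product. We write $\bar S=S-I$.

Let $\mathcal V=\operatorname{span}\{x_ix_i^\top\}$, a subspace of the symmetric matrices. Let $P$ be the orthogonal projection onto $\mathcal V$, and $\Pi=\mathrm{Id}-P$. The data determine the three matrices
$$Y_\star=P\bar S^\star,\qquad \hat S^{\rm ker}=I+Y_\star,\qquad B=\Pi(Y_\star^2).$$
Here $\hat S^{\rm ker}$ is the interpolant closest to the prior mean. It is the output of ridgeless regression with kernel $(x\cdot x')^2$, and $\mathrm{MSE}(\hat S^{\rm ker})\to1-2\alpha$ for $\alpha<1/2$.

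### 3.1 Averaged gradient descent

**Theorem 1 (Three-quarters law).** *Fix $\kappa_0>0$ and $\alpha_0<1/2$. There are $\varepsilon_0,C>0$, depending only on $(\kappa_0,\alpha_0)$, with the following property. Assume*
$$\kappa\ge\kappa_0,\qquad 0<\alpha\le\alpha_0,\qquad \alpha/\kappa\le\varepsilon_0,\qquad 0<\tau\le\kappa/(2\alpha),$$
*and set $\delta=C(\alpha/\kappa)^{1/5}$. Then $\delta\le1/4$, and gradient descent converges to zero loss with probability tending to one. For all large $d$,*
$$\big\|\hat S^{\rm BO}-\hat S^{\rm ker}-B\big\|_{L^2}\le\delta\|B\|_{L^2},\qquad \big\|\hat S^{\rm AGD}-\hat S^{\rm ker}-\tfrac12B\big\|_{L^2}\le\delta\|B\|_{L^2}. \tag{2}$$
*Moreover, for some $|\delta_1|,|\delta_2|\le\delta$,*
$$\mathrm{MMSE}=(1-2\alpha)\Big[1-(4+\delta_1)\frac{\alpha^2}{\kappa}\Big],\qquad \mathrm{MSE}(\hat S^{\rm AGD})=(1-2\alpha)\Big[1-(3+\delta_2)\frac{\alpha^2}{\kappa}\Big]. \tag{3}$$

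Let $\mu^{\rm GD}$ and $\mu^{\rm post}$ be the laws of $S_\infty$ and $S^\star$ given $\mathcal D$. Let $\mathcal W_2$ be the Wasserstein distance for the norm $\|\cdot\|$.

**Corollary 2 (The sampling conjecture is false).** *Under the assumptions of Theorem 1, for all large $d$,*
$$\kappa\,\mathbb E\,\mathcal W_2(\mu^{\rm GD},\mu^{\rm post})^2\ \ge\ \mathrm{MSE}(\hat S^{\rm AGD})-\mathrm{MMSE}\ \ge\ \frac{(1-2\alpha)\alpha^2}{2\kappa}.$$

### 3.2 Finitely many runs

The average of $K$ independent posterior samples has error $(1+1/K)\,\mathrm{MMSE}$. Let $\hat S_K$ be the average of $S_\infty$ over $K$ independent initializations.

**Theorem 3 (Wide networks).** *Fix $\alpha\in(0,1/2)$. For $\kappa$ large enough, $0<\tau\le\kappa/(2\alpha)$, $K\ge1$ and all large $d$,*
$$\mathrm{MMSE}=(1-2\alpha)\Big(1-\frac{4\alpha^2}{\kappa}\Big)+O(\kappa^{-3/2}),$$
$$\mathrm{MSE}(\hat S_K)=\Big(1+\frac1K\Big)(1-2\alpha)\Big(1-\frac{3\alpha^2}{\kappa}\Big)+O(\kappa^{-3/2}),$$
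*with constants depending only on $\alpha$.*

## 4 Derivation of the main results

We use the parameters
$$a=\frac{2n}{d^2},\qquad c=\frac dm,\qquad v=ac,\qquad \eta=\min\big\{\sqrt c,\ \sqrt\alpha\log(1/\alpha)\big\}.$$
Thus $v\to2\alpha/\kappa$. Constants $C$ depend only on $(\kappa_0,\alpha_0)$. Bounding the minimum by the geometric mean, and using $1/\alpha\le C/v$, we get for small $v$
$$\sqrt v\le C\eta,\qquad \eta\log(1/\alpha)\le Cv^{1/5}. \tag{4}$$
The next four propositions hold under the assumptions of Theorem 1, for $d$ large.

**Step 1: The size of the correction –** The norm of $B$ depends on how $\mathcal V$ behaves under matrix multiplication. We compute it in Appendix B by revealing the samples one at a time.

**Proposition 4.** $\|B\|_{L^2}^2=(1-a)v^2\,(1+O(v))$.

**Step 2: The trajectory in operator norm –** Convergence follows from the usual energy argument of lazy training (Chizat et al., 2019; Oymak and Soltanolkotabi, 2020), provided the weights move little in operator norm. That argument bounds the movement only by $C\sqrt{vd}$, in Frobenius norm. We must show that the movement is spread over all directions.

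Related incoherence properties are often proved by leave-one-out arguments (Chen et al., 2019). We show instead that the trajectory is a Lipschitz function of the Gaussian variables as long as it has stayed spread out. Symmetry and concentration then keep it spread out for one more step. The proof is in Appendix C.

**Proposition 5.** *With probability $1-O(d^{-k})$ for every $k$, the iteration (1) converges to zero loss and*
$$\sum_th\|G_t\|_{\rm op}\le C\sqrt v,\qquad \sum_th\|G_t\|_{\rm op}^2\le Cv .$$

**Step 3: Expanding the two estimators –** Proposition 5 allows a second-order expansion of $S_\infty$, which we average over $W_0$. For the posterior mean we integrate by parts along vector fields that leave all the labels unchanged. Both arguments are in Appendix D.

**Proposition 6.** $\|\hat S^{\rm AGD}-\hat S^{\rm ker}-B/2\|_{L^2}\le C\eta v$.

**Proposition 7.** $\|\hat S^{\rm BO}-\hat S^{\rm ker}-B\|_{L^2}\le C\eta\log(1/\alpha)\,v$.

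*Proof of Theorem 1 and Corollary 2.* The four propositions and (4) give convergence and (2). Every $\mathcal D$-measurable estimator satisfies
$$\mathrm{MSE}(\hat S)=\mathrm{MMSE}+\kappa\|\hat S-\hat S^{\rm BO}\|_{L^2}^2. \tag{5}$$
The covariance of $S^\star$ is $(2/m)\,\mathrm{Id}$ on the space of symmetric matrices, which has dimension $N=d(d+1)/2$. Hence
$$\mathrm{MSE}(\hat S^{\rm ker})=\kappa\|\Pi\bar S^\star\|_{L^2}^2=\frac{2\kappa(N-n)}{md}\to1-2\alpha.$$
Apply (5) to $\hat S^{\rm ker}$ and then to $\hat S^{\rm AGD}$. Since $\kappa(1-a)v^2\to4(1-2\alpha)\alpha^2/\kappa$, this gives (3). The corollary follows from (3) and (5), because $\mathcal W_2$ is at least the distance between the means. ∎

Theorem 3 needs one more order in the expansion and is proved in Appendix E.

## 5 Discussion of the main results

**Where the factor $1/2$ comes from –** The following picture is heuristic. If the gradients commuted, training would send $S_0$ to $e^{-Z/2}S_0e^{-Z/2}$ for some $Z\in\mathcal V$. At fixed $Z$, the mean of this matrix is
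$$e^{-Z}=I-Z+\tfrac12Z^2+\dots$$
Conditioning on the labels acts instead like a tilt of the Wishart law by $\exp(-\frac m2\operatorname{Tr}ZS)$. The tilted law has mean
$$(I+Z)^{-1}=I-Z+Z^2+\dots$$
In both cases the labels force $Z\approx-Y_\star$. The components outside $\mathcal V$ are then $B/2$ and $B$. A step of half the optimal length gains $1-(1/2)^2=3/4$ of the optimal improvement.

**Why the conjecture looked true –** The two estimators agree at first order, and the leading term of the gap is small. If one extrapolates it to $\kappa=1/2$ and $\alpha=0.1$, it is $0.016$, against an error of about $0.74$. Theorem 3 also shows that the factor two between one run and the average of all runs survives at order $1/\kappa$. Observing this factor therefore does not show that the runs are posterior samples.

**A correction –** By (2) and (5), the extrapolated estimator $2\hat S^{\rm AGD}-\hat S^{\rm ker}$ obtains a fraction $1-O(\delta^2)$ of the Bayes improvement.

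**Test error –** In the normalization of Maillard et al. (2024, Appendix D.1), the test error of $\hat S$ is $\mathrm{MSE}(\hat S)+\frac m2\mathbb E(\operatorname{tr}(S^\star-\hat S))^2$. They show that the second term vanishes asymptotically for $\hat S^{\rm BO}$. The gap of Corollary 2 is therefore also a gap in test error.

## 6 Conclusion and limitations

In the regime of Theorem 1, an ensemble of networks trained by gradient descent beats kernel regression and stays strictly worse than the Bayes estimator, at every learning rate in the stated range.

Our proofs need $\alpha/\kappa$ to be small, and we have not made $\varepsilon_0$ explicit. In particular, they do not decide whether gradient descent reaches the perfect recovery threshold $\alpha=\kappa-\kappa^2/2$ for $\kappa<1$. The error of a single run is computed only for large $\kappa$. We also rely on Gaussian inputs and weights, noiseless labels and the quadratic activation.

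## Appendix A. Additional definitions and static estimates

**Conventions –** The symbol $o(1)$ refers to $d\to\infty$ at fixed $(\alpha,\kappa,\tau)$. Constants in $O_*(\cdot)$ may depend on these three numbers, while constants in $O(\cdot)$ depend only on $(\kappa_0,\alpha_0)$. For matrices, error terms are measured in $\|\cdot\|$ or $\|\cdot\|_{L^2}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-k})$ for every $k$. All the variables that we average have moments of polynomial growth, so such failures contribute $o(1)$ to expectations. For $S_\infty$, this holds because a positive semidefinite interpolant satisfies $\operatorname{tr}S\le\sum_iy_i/\lambda_{\min}(XX^\top)$.

**Operators –** Let $M\circ M'=(MM'+M'M)/2$. For symmetric matrices, $\langle M\circ M',M''\rangle$ is symmetric in its three arguments. Define
$$\mathcal A(M)_i=\frac{x_i^\top Mx_i}{d},\qquad \mathcal A_0(M)=\mathcal A(M-\operatorname{tr}(M)I),\qquad p_i=\frac{|x_i|^2}{d}.$$
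Adjoints are taken for the Frobenius inner product. The range of $\mathcal A^\top$ is $\mathcal V$, and
$$\mathcal A\mathcal A^\top=\mathcal A_0\mathcal A_0^\top+pp^\top/d. \tag{6}$$

Let $(U_e)_{e\le N}$ be a Frobenius-orthonormal basis of the symmetric matrices whose first $n$ elements span $\mathcal V$. Then $\sum_eU_e^2=\frac{d+1}2I$. The indices $\beta,\beta'$ run over the first $n$ elements, and we set
$$\Lambda=\frac2m\sum_\beta U_\beta^2 .$$
For a unit vector $u\in\mathbb R^d$ we write $z_i=|u\cdot x_i|$ and $\bar z_i=\min(z_i,\log d)$.

**Wishart cumulants –** For symmetric $M_j$, the joint cumulants of the variables $\operatorname{Tr}(M_jS^\star)$ of orders two, three and four are
$$\frac2m\operatorname{Tr}M_1M_2,\qquad \frac8{m^2}\operatorname{Tr}M_1M_2M_3,\qquad \frac{16}{m^3}\operatorname{Tr}\big[M_1M_2M_3M_4+M_1M_2M_4M_3+M_1M_3M_2M_4\big]. \tag{7}$$

We use the following result.

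**Theorem A.1** (Adamczak et al., 2011, Theorem 3.3). *Let $\xi_1,\dots,\xi_n\in\mathbb R^N$ be independent and centered, with $\|\xi_i\cdot u\|_{\psi_1}\le\psi/\sqrt N$ for all unit $u$. Let $s\le\min(n,N)$ and $\vartheta\in(0,1)$. Outside an event of probability $Ce^{-\sqrt s/C}+2\,\mathbb P(\max_i||\xi_i|^2-1|\ge\vartheta)$, every $s$-sparse unit vector $\rho$ satisfies*
$$\Big|\,\big|\textstyle\sum_i\rho_i\xi_i\big|^2-1\Big|\le C(1+\psi)^2\sqrt{s/N}\,\log\big(en\sqrt N/s^{3/2}\big)+\vartheta,$$
*where $C$ is an absolute constant.*

**Lemma A.2 (Inputs).** *There is $\gamma=\gamma(\alpha_0)>0$ such that w.o.p.:*

1. $\max_i|p_i-1|\le d^{-1/4}$ *and* $\frac n2I\preceq XX^\top\preceq2nI$.
2. *For all unit $u$,* $\sum_i\bar z_i^4\le Cn$ *and* $\sum_iz_i^2\mathbf 1\{z_i>\log d\}\le Cd$.
3. $\|\mathcal A_0\mathcal A_0^\top-I\|_{\rm op}\le C\sqrt\alpha\log(1/\alpha)$ *and* $\mathcal A_0\mathcal A_0^\top\succeq\gamma I$.
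4. $\|\Lambda\|_{\rm op}\le Cv$.

*Proof.* Item 1 is standard. The first bound in item 2 follows from Hoeffding's inequality and a $d^{-3}$-net of the sphere. For the second, a union bound shows that every submatrix of $X$ with $j$ columns has squared norm at most $C(d+j\log n)$. Hence at most $Cd/\log^2d$ indices have $z_i>\log d$, and they contribute at most $Cd$.

By the Hanson–Wright inequality, Theorem A.1 applies to $\xi_i=(x_ix_i^\top-p_iI)/d$ with $\psi\le C$ and $\vartheta=o(1)$. Taking $s=n$ gives the first bound in item 3.

For the second bound we may add samples and assume $\alpha=\alpha_0$. We use the decomposition of the sphere of Rudelson and Vershynin (2008). By Theorem A.1 there is $\epsilon_1>0$ such that $\|\mathcal A_0^\top\rho\|_F\ge1/4$ for all unit $\rho$ within distance $\epsilon_1$ of an $\epsilon_1n$-sparse vector. Any other unit vector $\rho$ has at least $\epsilon_1n$ coordinates of size at least $\epsilon_1/\sqrt n$. Fix such a $\rho$.

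If $\Theta$ has eigenvalues $d^{3/2}\phi_k$, then for some $\epsilon_2\in(0,1)$,
$$\big|\mathbb Ee^{i\langle\Theta,\mathcal A^\top\rho\rangle_F}\big|=\prod_{j,k}(1+4d\rho_j^2\phi_k^2)^{-1/4}\le\prod_k\Big(1+\frac{\epsilon_2\phi_k^2}{d}\Big)^{-\epsilon_2d^2}\le\prod_k(1+\epsilon_2^2\phi_k^2)^{-d}.$$
We integrate over $\Theta$ with Weyl's formula. Its constant is at most $C^{d^2}d^{-d^2/4}$, and the Vandermonde factor in $\phi$ is at most $\prod_k(1+\phi_k^2)^{d/2}$. The integral is therefore at most $d^{3N/2}d^{-d^2/4}C^{d^2}\le(Cd)^N$. This bounds the density of $\mathcal A^\top\rho$.

On the event of item 1, $|\operatorname{Tr}\mathcal A^\top\rho|\le2\sqrt n$. A ball of radius $\epsilon$ in the traceless matrices has volume at most $(C\epsilon/d)^{N-1}$. So item 1 and $\|\mathcal A_0^\top\rho\|_F\le\epsilon$ hold together with probability at most $(C\epsilon)^{N-1}$. Since $\|\mathcal A_0\|_{\rm op}\le C$ and $n/N\to2\alpha_0<1$, a union bound over an $\epsilon$-net of size $(3/\epsilon)^n$ proves item 3, for a small constant $\epsilon$.

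Finally, (6) gives $P\preceq\gamma^{-1}\mathcal A^\top\mathcal A$. Taking the trace against the quadratic form $M\mapsto|Mu|^2$ yields
$$u^\top\Lambda u\le\frac{2}{\gamma md^2}\sum_i|x_i|^2z_i^2\le Cv. \qquad ∎$$

Since $\|U_\beta\circ T\|\le\|U_\beta T\|$, item 4 implies, for every symmetric $T$,
$$\frac2m\sum_\beta\|U_\beta\circ T\|^2\le Cv\|T\|^2. \tag{8}$$
We will also use
$$\mathbb E\|\Pi I\|_F^2\le\frac{d(d+1)}n,\qquad \mathbb E\|\Lambda-vI\|_F^2\le\frac{4n}{m^2}=2vc. \tag{9}$$
The first bound holds because $XX^\top/n\in\mathcal V$. For the second, rotation invariance gives $\mathbb E\Lambda=vI$. Removing one sample changes $\Lambda$ by $2U^2/m$ with $\|U\|_F=1$, so the Efron–Stein inequality applies. In particular, $\Pi I$, $\Pi\Lambda$ and $\Lambda-vI$ are $o(1)$ in $\|\cdot\|_{L^2}$.

**Lemma A.3.** *Fix $X$ satisfying Lemma A.2. Let $M$ be a symmetric matrix depending on $(W_0,W^\star)$, with moments of polynomial growth. Suppose that $M$ is $C$-Lipschitz for the Frobenius norm on a set of overwhelming probability. Then w.o.p. $\|P(M-\mathbb EM)\|_{\rm op}\le C\sqrt v$.*

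*Proof.* Write $P(M-\mathbb EM)=\mathcal A^\top\rho$. For fixed $\varphi\in\mathbb R^n$, item 3 shows that $\rho\cdot\varphi$ is $C|\varphi|$-Lipschitz on the good set. There it agrees, up to a negligible shift, with a centered sub-Gaussian variable of parameter $C|\varphi|/\sqrt m$. Thus $|\rho|_\infty=o(1)$.

By item 2, $u^\top(\mathcal A^\top\rho)u=\rho\cdot\varphi_u+O(|\rho|_\infty)$, where $\varphi_u=(\bar z_i^2/d)_i$ has norm at most $C\sqrt\alpha$. A union bound over a $1/4$-net of the sphere gives the bound $C\sqrt{\alpha d/m}$. ∎

**Lemma A.4 (Weights).** *W.o.p., both $S=S_0$ and $S=S^\star$ satisfy*
$$\|\bar S\|_{\rm op}\le C\sqrt c,\qquad |\operatorname{tr}\bar S|\le d^{-3/4},\qquad |\mathcal A\bar S|^2\le Cvd,\qquad \|P\bar S\|_{\rm op}\le C\sqrt v,$$
$$\|P(\bar S\circ G)\|\le C\eta\|G\|\quad\text{for all }G\in\mathcal V. \tag{10}$$

*Proof.* The first two bounds are standard. Given $S$, the entries of $\mathcal A\bar S$ are independent with $\psi_1$-norm at most $C\sqrt{c/d}$, which gives the third. The fourth is Lemma A.3.

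The first bound gives (10) with $\sqrt c$ in place of $\eta$. It remains to prove it with $\sqrt\alpha\log(1/\alpha)$. The operator $\mathcal K=S\circ(\cdot)$ is positive semidefinite and bounded. Given $S$, apply Theorem A.1 to the vectors $\mathcal K^{1/2}\xi_i$, whose squared norms $\operatorname{Tr}(S\xi_i^2)$ are $1+o(1)$. Subtracting the corresponding estimate for the $\xi_i$ gives
$$\|\mathcal A_0(\mathcal K-\mathrm{Id})\mathcal A_0^\top\|_{\rm op}\le C\sqrt\alpha\log(1/\alpha).$$
Write $G=\mathcal A^\top\rho=\mathcal A_0^\top\rho+\lambda I$, so that $\|G\|_F^2\ge\gamma|\rho|^2+\lambda^2d$. The terms of $\langle G,\bar S\circ G\rangle$ that contain $\lambda$ add up to $2\lambda\langle G,P\bar S\rangle-\lambda^2\operatorname{tr}\bar S=O(\sqrt v)\|G\|^2$. As $P(\mathcal K-\mathrm{Id})P$ is self-adjoint, (10) follows. ∎

## Appendix B. Proof of Proposition 4

For linear maps $\mathcal O_j$ on the symmetric matrices, define the symmetric trilinear form
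$$\Upsilon(\mathcal O_1,\mathcal O_2,\mathcal O_3)=\sum_{e,f,g}\operatorname{Tr}(U_eU_fU_g)\operatorname{Tr}\big[(\mathcal O_1U_e)(\mathcal O_2U_f)(\mathcal O_3U_g)\big].$$
For contractions $\mathcal O_j$ we have the crossing bound
$$\Big|\sum_{e,f}\operatorname{Tr}\big[(\mathcal O_1U_e)(\mathcal O_2U_f)(\mathcal O_3U_e)(\mathcal O_4U_f)\big]\Big|\le N. \tag{11}$$
Indeed, up to a permutation of indices, this sum is the inner product of $\sum_e\mathcal O_1U_e\otimes\mathcal O_3U_e$ and $\sum_f\mathcal O_2U_f\otimes\mathcal O_4U_f$. Both tensors have norm at most $\sqrt N$.

**Lemma B.1.** *If $j$ of the three arguments equal $P$ and the others equal $\Pi$, then $\mathbb E\Upsilon=a^j(1-a)^{3-j}d^3/8+o(d^3)$.*

*Proof.* By (11), $\Upsilon(\mathrm{Id},\mathrm{Id},\mathrm{Id})=\sum_{e,f}\|U_e\circ U_f\|_F^2=d^3/8+O(d^2)$. For $\|M\|_F=1$ we have $\sum_f\|M\circ U_f\|_F^2\le d$. So for contractions $\mathcal O_2,\mathcal O_3$, Cauchy–Schwarz gives
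$$|\Upsilon(\mathcal O,\mathcal O_2,\mathcal O_3)|\le d\,\|\mathcal O\|_{\rm nuc},\qquad |\Upsilon(M\otimes M,M\otimes M,\mathcal O_3)|\le1, \tag{12}$$
where $\|\cdot\|_{\rm nuc}$ is the nuclear norm.

Let $\Pi_i$ be the version of $\Pi$ built from the first $i$ samples. Then $\Pi_{i+1}=\Pi_i-M\otimes M$, where $M$ is the normalization of $\Pi_i(xx^\top)$ and $x=x_{i+1}$. Given the past, $\zeta=\Pi_i(xx^\top-I)$ has covariance $2\Pi_i$. The gradient of $\|\zeta\|_F^2$ in $x$ is $4\zeta x$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\|\zeta\|_F^2\le Cd^3$. Also $\|\Pi_iI\|_F\le\sqrt d$.

It follows that $M-\zeta/\sqrt{2(N-i)}$ has mean square Frobenius norm $O(1/d)$. Hence $\mathbb E[M\otimes M\mid\text{past}]$ is within $O(d^{-1/2})$ of $\Pi_i/(N-i)$ in nuclear norm.

Let $\Upsilon_k(i)$ be the mean of $\Upsilon$ with $k$ arguments $\Pi_i$ and the others $\mathrm{Id}$. By (12),
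$$\Upsilon_k(i+1)=\Big(1-\frac k{N-i}\Big)\Upsilon_k(i)+O(\sqrt d).$$
Therefore $\Upsilon_k(n)=(1-a)^kd^3/8+o(d^3)$. The lemma follows by trilinearity. ∎

*Proof of Proposition 4.* Write $Y_\star=\sum_\beta\sigma_\beta U_\beta$. Let $\Gamma$ be the Frobenius Gram matrix of the family $\Pi(U_\beta\circ U_{\beta'})$. It is positive semidefinite with trace $\Upsilon(P,P,\Pi)$, and $\|B\|_F^2=(\sigma\otimes\sigma)^\top\Gamma(\sigma\otimes\sigma)$. By (7),
$$\mathbb E[\|B\|_F^2\mid X]=\|\Pi\Lambda\|_F^2+\frac8{m^2}\Upsilon(P,P,\Pi)+\operatorname{Tr}(\mathsf K_4\Gamma),$$
where $\mathsf K_4$ is the fourth cumulant of $\sigma$, seen as a matrix indexed by pairs.

The first two traces in the fourth cumulant give, up to a reordering, the Gram matrix of the products $U_\beta U_{\beta'}$. Its norm is at most $\sup_{\|T\|_F=1}\sum_\beta\|U_\beta T\|_F^2\le m\|\Lambda\|_{\rm op}/2$. The third trace is the compression of a permutation of tensor indices, so it has norm at most one. Thus
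$$\|\mathsf K_4\|_{\rm op}\le16m^{-3}(m\|\Lambda\|_{\rm op}+1). \tag{13}$$
The last term above is therefore $O(v)$ times the second. Lemma B.1 and (9) now give $\|B\|_{L^2}^2=c^2a^2(1-a)(1+O(v))$. ∎

## Appendix C. Proof of Proposition 5

Write $G_t=G_t^\circ+\lambda_tI$, where $G_t^\circ=\mathcal A_0^\top r_t$ is traceless. The iteration gives
$$S_{t+h}=S_t-hF_t,\qquad r_{t+h}=r_t-h\mathcal AF_t,\qquad F_t=S_t\circ G_t-\frac h4G_tS_tG_t. \tag{14}$$
By (6) and the bound on $\tau$, we have $h\|\mathcal A\|_{\rm op}^2\le1+o(1)$. Expanding the square shows that, for all $\rho$ and $R$,
$$|\rho-h\mathcal A(\mathcal A^\top\rho+R)|^2\le|\rho|^2-\tfrac34h\|\mathcal A^\top\rho\|_F^2+2h\|R\|_F^2. \tag{15}$$

Let $\theta=\gamma/16$, and let $L\ge1$ be a constant fixed in Section C.3. The constants $C$ below do not depend on $L$. Consider the conditions
$$\|G_t^\circ\|_{\rm op}\le v^{1/4}e^{-\theta t},\qquad |r_t|_\infty\le d^{-1/4}e^{-\theta t},$$
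$$\|X\operatorname{diag}(r_t)\|_{\rm op}+\max_i|(S_t\circ G_t^\circ)x_i|\le L\sqrt{vd}\,e^{-\theta t}. \tag{$H_t$}$$
Let $\Omega_T$ be the event that the conclusions of Lemmas A.2 and A.4 hold and that $(H_t)$ holds for all $t<T$. It is invariant under permutations of the samples and under simultaneous rotations of $(X,W_0,W^\star)$.

### C.1 Decay of the loss

We claim that on $\Omega_T$, for all $t\le T$,
$$e^{4\theta t}|r_t|^2+\frac14\sum_{s<t}he^{4\theta s}\|G_s\|_F^2\le|r_0|^2\le Cvd. \tag{16}$$
Suppose that (16) holds at time $t$. Then $\sum_{s<t}he^{4\theta s}\lambda_s^2\le Cv$. With $(H_s)$, this gives $\sum_{s<t}h\|G_s\|_{\rm op}\le Cv^{1/4}$, and so $\|W_t-W_0\|_{\rm op}\le Cv^{1/4}$. Also $h\|G_t\|_{\rm op}\le Ch|r_t|=o(1)$. By (10), for $v$ small,
$$PF_t=G_t+R_t,\qquad \|R_t\|\le C\big(\eta+\|S_t-S_0\|_{\rm op}\big)\|G_t\|\le\|G_t\|/10. \tag{17}$$
Now (15) and $\|G_t\|_F^2\ge\gamma|r_t|^2$ give
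$$|r_{t+h}|^2+\frac h4\|G_t\|_F^2\le(1-4\theta h)|r_t|^2 .$$
This proves (16) at time $t+h$.

### C.2 Lipschitz dependence on the randomness

Let $\omega=(X,\sqrt mW_0,\sqrt mW^\star)$. Take $\omega,\omega'\in\Omega_T$ with the same values of $\|W_0\|_F$ and $\|W^\star\|_F$, and with $|\omega-\omega'|\le d^{2/3}$. Let $\Delta$ denote the difference between unprimed and primed quantities, and set $\iota=|\omega-\omega'|/\sqrt m$. We claim that
$$|\Delta r_T|\le CL\iota e^{-\theta T},\qquad w:=\max_{t\le T}\|\Delta W_t\|_F\le CL\iota. \tag{18}$$

Since $\|\Delta X\|_F/\sqrt d\le\iota/\sqrt c$, every symmetric $M$ satisfies
$$|(\Delta\mathcal A)M|\le C\|M\|_{\rm op}\,\iota/\sqrt c. \tag{19}$$
The matrix $\Delta(S_0-S^\star)$ is traceless, so $\mathcal A$ acts on it as $\mathcal A_0$. Together with (19) and $\|S_0'-S^{\star\prime}\|_{\rm op}\le C\sqrt c$, this gives $|\Delta r_0|\le C\iota$.

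For $t<T$, put $V_t=\mathcal A^\top\Delta r_t$. By $(H_t)$,
$$\|\Delta G_t-V_t\|_F\le\frac{2\|X'\operatorname{diag}(r_t')\|_{\rm op}\|\Delta X\|_F+|r_t'|_\infty\|\Delta X\|_F^2}{d}\le CL\iota e^{-\theta t}. \tag{20}$$
Define
$$\epsilon_t=(L\iota+v^{1/4}w)e^{-\theta t}+(\iota/\sqrt c+w)|\lambda_t'|.$$
As in (17), we obtain $\|P\Delta F_t-V_t\|_F\le\|V_t\|_F/10+C\epsilon_t$.

Next we split off from $(\Delta\mathcal A)F_t'$ the vector $q$ with entries
$$q_i=\Delta x_i^\top(S_t'\circ G_t^{\circ\prime})\Delta x_i/d .$$
The rest consists of the vector $\big(2\Delta x_i^\top(S_t'\circ G_t^{\circ\prime})x_i'/d\big)_i$ and of $(\Delta\mathcal A)(\lambda_t'S_t'-\frac h4G_t'S_t'G_t')$. By $(H_t)$ and (19), it has norm at most $C\epsilon_t$. It is therefore the image under $\mathcal A$ of a matrix of Frobenius norm at most $C\epsilon_t$. Hence
$$\Delta r_{t+h}=\Delta r_t-h\mathcal A(V_t+R)-hq,\qquad \|R\|_F\le\|V_t\|_F/10+C\epsilon_t.$$

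We have $|q|_1=O_*(\iota^2e^{-\theta t})$ and $|q|=O_*(\iota e^{-\theta t})$. Moreover $|\Delta r_t|_\infty\le2d^{-1/4}e^{-\theta t}$ and $h\|\mathcal A\|_{\rm op}=o(1)$. So the terms of $|\Delta r_{t+h}|^2$ that contain $q$ are $o(h)(\|V_t\|_F^2+\epsilon_t^2)$. By (15),
$$|\Delta r_{t+h}|^2+\frac h4\|V_t\|_F^2\le(1-4\theta h)|\Delta r_t|^2+Ch\epsilon_t^2.$$

Set $b=L\iota+v^{1/4}w$, and recall that $\sum_{t<T}he^{4\theta t}\lambda_t'^2\le Cv$. Summing the last inequality with weights $e^{4\theta t}$, and then with weights $e^{\theta t}$, gives
$$|\Delta r_T|^2\le Cb^2e^{-2\theta T},\qquad \sum_{t<T}he^{\theta t}\big(\|V_t\|_F^2+\epsilon_t^2\big)\le Cb^2.$$
By (1) and Cauchy–Schwarz, $w\le\iota+C\sum_{t<T}h(\|V_t\|_F+\epsilon_t)\le Cb$. For $v$ small, this proves (18).

### C.3 Propagating the conditions

We condition on $\|W_0\|_F$ and $\|W^\star\|_F$. Outside a negligible set of their values, $\Omega_0$ has conditional probability at least $3/4$. The variable $\omega$ now lives on the product of a Gaussian space and two spheres of radius $O(\sqrt{md})$ in $\mathbb R^{md}$. This product has dimension-free Gaussian concentration (Ledoux, 2001): any set $E$ of probability at least $1/4$ satisfies $\mathbb P(\operatorname{dist}(\omega,E)\ge s)\le Ce^{-s^2/C}$.

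We use this as follows. Let $\mathbb P(\Omega)\ge1/2$, and let $\Phi$ be $\ell$-Lipschitz on pairs of points of $\Omega$ at distance at most $d^{2/3}$. Put $\mu^2=\mathbb E[\Phi^2\mathbf 1_\Omega]$. By Markov's inequality, $E=\Omega\cap\{|\Phi|\le2\mu\}$ has probability at least $1/4$. Hence
$$\mathbb P\big(\Omega\cap\{|\Phi|>2\mu+\ell s\}\big)\le Ce^{-s^2/C}\qquad\text{for }s\le d^{2/3}. \tag{21}$$

Assume $\mathbb P(\Omega_T)\ge2/3$. We prove $(H_T)$ in four stages, starting from $\Omega=\Omega_T$. After each stage we intersect $\Omega$ with the invariant event just obtained. Write $r=e^{\theta T}r_T$, $G^\circ=e^{\theta T}G_T^\circ$ and $S=S_T$. By (16), $|r|^2+\|G^\circ\|_F^2\le Cvd$.

*(a) The entries of $r$.* For $\Phi=r_i$, exchangeability gives $\mu=O_*(d^{-1/2})$, and (18) gives $\ell=O_*(d^{-1/2})$. Taking $s=d^{1/8}$, we obtain $|r|_\infty\le d^{-1/4}$.

*(b) The matrix $X\operatorname{diag}(r)$.* Fix a unit vector $u$, and let $\Phi=(\sum_ir_i^2\bar z_i^2)^{1/2}$. By (a) and Lemma A.2, it differs from $|\operatorname{diag}(r)X^\top u|$ by $o(\sqrt d)$. Rotation invariance gives $\mu^2\le\mathbb E[\sum_ir_i^2p_i\mathbf 1_\Omega]\le Cvd$. Also $\ell\le O_*(d^{-1/2}\log d)+d^{-1/4}=o(1)$. With $s=C\sqrt d$ and a $1/4$-net,
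$$\|X\operatorname{diag}(r)\|_{\rm op}\le C\sqrt{vd}.$$
The computation (20) now applies at time $T$, and gives $\|\Delta G^\circ\|_F\le CL\iota$.

*(c) The gradient.* Let $\Phi=d^{-1}\sum_ir_i(\bar z_i^2-p_i)$, which equals $u^\top G^\circ u+o(1)$. Since $G^\circ$ is traceless, rotation invariance gives $\mathbb E[(u^\top G^\circ u)^2\mathbf 1_\Omega]\le Cv/d$. So $\mu=o(1)$.

By Lemma A.2, (a), (b) and the inequality $|\Delta(\bar z_i^2)|\le(2z_i'+|\Delta x_i|)|\Delta x_i|$,
$$|\Delta\Phi|\le C\sqrt\alpha\,|\Delta r|+C\sqrt{v/d}\,\|\Delta X\|_F\le CL\sqrt{v/d}\,|\omega-\omega'|.$$
With $s=C\sqrt d$ and a $1/4$-net, we get $\|G^\circ\|_{\rm op}\le CL\sqrt v$.

*(d) The vectors $(S\circ G^\circ)x_i$.* For $\Phi=|(S\circ G^\circ)x_i|$, exchangeability gives $\mu^2=n^{-1}\mathbb E[\|(S\circ G^\circ)X\|_F^2\mathbf 1_\Omega]\le Cvd$. By (18), (b) and (c), $\ell=O_*(1)$. Taking $s=d^{1/8}$ gives $\Phi\le C\sqrt{vd}$ for all $i$.

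The constants in the bounds on $X\operatorname{diag}(r)$ and $(S\circ G^\circ)x_i$ do not depend on $L$. We choose $L\ge1$ larger than their sum. We then take $\varepsilon_0$ small enough that $CL\sqrt v\le v^{1/4}$ in (c). This proves
$$\mathbb P(\Omega_T\setminus\Omega_{T+h})\le e^{-d^{1/5}} .$$

There are $O_*(d\log d)$ steps before time $2\theta^{-1}\log d$. After that time, (16) alone implies $(H_T)$ and the bound in (c). So, w.o.p., (16) and $\|G_t^\circ\|_{\rm op}\le CL\sqrt v\,e^{-\theta t}$ hold for all $t$. Together with $\sum_the^{4\theta t}\lambda_t^2\le Cv$, they prove the proposition. ∎

## Appendix D. Expansion of the two estimators

### D.1 Proof of Proposition 6

We first work on the event constructed in Appendix C. Set
$$Y_0=P\bar S_0,\qquad Y=Y_0-Y_\star,\qquad Z_t=\sum_{s<t}hG_s,\qquad Z=Z_\infty .$$
These matrices lie in $\mathcal V$. They and $S_t-S_0$ have operator norm $O(\sqrt v)$.

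**Comparison with linear dynamics –** Let $H=\mathcal A^\top\mathcal A$, acting on $\mathcal V$. By (6) and interlacing, all its eigenvalues but the largest lie in $[\gamma,C]$. The largest is at most $(1+o(1))/h$. Hence
$$\sum_th\,\|H(1-hH)^{t/h}\|_{\rm op}\le C. \tag{22}$$
Let $D_t=P(S_t-S^\star)$. Then $G_t=HD_t$, and (17) gives $D_{t+h}=(1-hH)D_t-hR_t$ with $\|R_t\|\le C\eta\|G_t\|$. Put $g_t=H(1-hH)^{t/h}Y$, so that $\sum_thg_t=Y$. Solving the recursion and using (22), we get
$$\sum_th\|G_t-g_t\|\le C\eta\sqrt v,\qquad \|Z-Y\|\le C\eta\sqrt v. \tag{23}$$

**The end point –** Since $\sum_th^2\|G_t\|_{\rm op}^2=o(1)$, iterating (14) twice gives
$$S_\infty=S_0-S_0\circ Z+\sum_th\,(S_0\circ Z_t)\circ G_t+O(v^{3/2}).$$
We claim that the sum equals $\frac12(S_0\circ Z)\circ Z+O(\eta v)$. Write $S_0=I+\bar S_0$. The part with $I$ telescopes to $Z^2/2+o(1)$. For the part with $\bar S_0$ there are two cases.

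If $\eta=\sqrt c$, both this part and $(\bar S_0\circ Z)\circ Z$ are $O(\eta v)$.

Otherwise $\eta=\sqrt\alpha\log(1/\alpha)$, and all eigenvalues of $H$ but one are $1+O(\eta)$. The component of $Y$ along the remaining eigenvector is $o(1)$ w.o.p., because the weights are independent of $X$. So (23) gives $Z_t=(1-e^{-t})Z+O(\eta\sqrt v)$, uniformly in $t$. Summation by parts then gives $\sum_th(1-e^{-t})G_t=Z/2+O(\eta\sqrt v)$, and the claim follows.

By (23) we may replace $Z$ by $Y$ in the quadratic term. Since $PS_\infty=PS^\star$ and $\Pi Z=0$,
$$S_\infty=\hat S^{\rm ker}+\Pi\Big[\bar S_0-\bar S_0\circ Y-\bar S_0\circ(Z-Y)+\tfrac12(S_0\circ Y)\circ Y\Big]+O(\eta v). \tag{24}$$

**Averaging –** Let $\mathbb E_0$ be the expectation over $W_0$, and set $Z=Y$ off the good event. We treat the four terms in the bracket in turn.

The first has mean zero. By (7), $\mathbb E_0[\bar S_0\circ Y]=\Lambda$, and $\Pi\Lambda=o(1)$.

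For the third, let $T$ be a symmetric $\mathcal D$-measurable matrix. By (7) and (8),
$$\mathbb E_0\|P(\bar S_0\circ T)\|^2=\frac2m\sum_\beta\|U_\beta\circ T\|^2\le Cv\|T\|^2 .$$
Since $Z-Y\in\mathcal V$, (23) gives
$$\big|\mathbb E_0\langle T,\bar S_0\circ(Z-Y)\rangle\big|=\big|\mathbb E_0\langle P(\bar S_0\circ T),Z-Y\rangle\big|\le C\eta v\|T\|.$$

For the fourth, (7) gives the exact formula
$$\mathbb E_0[(S_0\circ Y)\circ Y]=Y_\star^2+\Lambda-\Lambda\circ Y_\star-\frac2m\sum_\beta(U_\beta\circ Y_\star)\circ U_\beta+\frac8{m^2}\sum_{\beta,\beta'}\big((U_\beta\circ U_{\beta'})\circ U_\beta\big)\circ U_{\beta'}.$$
By Lemma A.2, (8) and Cauchy–Schwarz, the two terms linear in $Y_\star$ are $O(v^{3/2})$. The inner product of the last term with $T$ is
$$\frac8{m^2}\sum_{\beta,\beta'}\big\langle U_\beta\circ(U_{\beta'}\circ I),\,U_\beta\circ(U_{\beta'}\circ T)\big\rangle,$$
which is $O(v^2)\|T\|$ by two uses of (8).

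Averaging (24) therefore gives $\hat S^{\rm AGD}=\hat S^{\rm ker}+\frac12\Pi(Y_\star^2)+O(\eta v)$. ∎

### D.2 Proof of Proposition 7

Write $W=W^\star$, $S=S^\star$ and $k_\star=\Pi\bar S$. Then $\hat S^{\rm BO}=\hat S^{\rm ker}+\mathbb E[k_\star\mid\mathcal D]$. Define the operators
$$\mathcal K=S\circ(\cdot),\qquad \mathcal G=P(P\mathcal KP)^{-1}P,\qquad \mathcal Q=\mathrm{Id}-\mathcal K\mathcal G,$$
where the inverse is taken on $\mathcal V$. They satisfy $P\mathcal Q=0$, $\mathcal Q\mathcal KP=0$ and $\mathcal K\mathcal Q^\top=\mathcal Q\mathcal K$.

Let $\chi(S)$ be a Lipschitz cutoff in the two quantities $\|\bar S\|_{\rm op}$ and $\|P\mathcal KP-P\|_{\rm op}$. It equals one when they obey the bounds of Lemma A.4, and vanishes when either exceeds twice its bound. On its support, $\|\mathcal G-P\|_{\rm op}\le C\eta$ and $\|\mathcal Q\|_{\rm op}\le C$.

**Integration by parts at fixed labels –** Fix $X$ and a symmetric matrix $T$, and put $T'=\mathcal Q^\top T$. The vector field $W\mapsto T'W$ moves $S$ in the direction $2\mathcal KT'=2\mathcal Q\mathcal KT$. This direction is orthogonal to $\mathcal V$, so the field leaves every label unchanged.

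We compute its divergence. For an entry $e$ of $W$, we have $\partial_eT'=-\mathcal G(\partial_eS\circ T')$. Also $\sum_e\partial_eS\otimes\partial_eS=4\mathcal K$, and $(MW)_e=\frac12\langle\partial_eS,M\rangle_F$ for symmetric $M$. Hence
$$\operatorname{div}(T'W)=m\langle T',I-\Xi\rangle_F,\qquad \Xi=\frac2m\sum_\beta U_\beta\circ(\mathcal K\mathcal GU_\beta).$$
Now integrate by parts against the Gaussian law of $W$, with test function $\varphi(y)\psi(S)$ for smooth $\varphi$. The derivative of $\varphi(y)$ along the field vanishes. As $T$ and $\varphi$ are arbitrary,
$$\mathbb E\big[\psi\,\mathcal Q(\bar S+\Xi)\mid\mathcal D\big]=\frac2m\,\mathbb E\big[\mathcal Q\mathcal K\nabla\psi\mid\mathcal D\big] \tag{25}$$
whenever $\psi$ is $\chi$ times a polynomial. The terms containing $\nabla\chi$ or $1-\chi$ live on a negligible event. From now on we drop these terms and omit $\chi$ from the notation.

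**The term $\Xi$ –** By (8), replacing $\mathcal G$ by $P$ changes $\Xi$ by $O(\eta v)$. After this replacement, $\Xi$ becomes
$$\tfrac12\Lambda\circ S+\tfrac12\Lambda+\frac1m\sum_\beta U_\beta\bar SU_\beta .$$
The map $M\mapsto\sum_\beta U_\beta MU_\beta$ has squared Hilbert–Schmidt norm at most $n$. So the last term is $o(1)$, by (7). With (9), we get $\Xi=\frac v2(I+S)+O(\eta v)$.

Moreover $\mathcal QS=\mathcal Q\mathcal K\Pi I=o(1)$. Therefore $\mathcal Q\Xi=-\frac v2\mathcal Q\bar S+O(\eta v)$. Since $\mathcal Q\bar S=k_\star-\Pi(\bar S\circ\mathcal GY_\star)$, equation (25) with $\psi=1$ gives
$$\mathbb E[k_\star\mid\mathcal D]=\Pi\,\mathbb E[\bar S\circ\mathcal GY_\star\mid\mathcal D]+O(\eta v). \tag{26}$$

Set $Y'=P(\bar S\circ Y_\star)$. By (10), $\|Y'\|\le C\eta\sqrt v$ and $\mathcal GY_\star=Y_\star-Y'+O(\eta^2\sqrt v)$. The last error contributes at most $C\sqrt c\,\eta^2\sqrt v\le C\eta\log(1/\alpha)\,v$ to (26).

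**The term $Y'$ –** We show that
$$\mathbb E[\bar S\circ Y'\mid\mathcal D]=O(\eta v). \tag{27}$$
Lemma A.3, applied to $\bar S\circ Y_\star$, gives $\|Y'\|_{\rm op}\le C\sqrt v+\|P\Lambda\|_{\rm op}$. Also
$$\|P\Lambda\|_{\rm op}\le v(1+\|\Pi I\|_F)+\|\Lambda-vI\|_F .$$
So (9) gives $\mathbb E\|Y'\|_{\rm op}^2\le Cv$.

Apply (25) to $\psi=\langle U_\beta,Y'\rangle_F$. Its gradient is $U_\beta\circ Y_\star$ plus an element of $\mathcal V$, which $\mathcal Q\mathcal K$ annihilates. Applying $U_\beta\circ(\cdot)$ and summing over $\beta$, we find
$$\mathbb E\big[Y'\circ\mathcal Q(\bar S+\Xi)\mid\mathcal D\big]=\frac2m\sum_\beta U_\beta\circ\mathbb E\big[\mathcal Q\mathcal K(U_\beta\circ Y_\star)\mid\mathcal D\big].$$
By (8) and Cauchy–Schwarz, the right side is $O(v^{3/2})$.

On the other hand, $\|\Xi\|\le Cv$ by (8), so w.o.p.
$$\bar S-\mathcal Q(\bar S+\Xi)=S\circ\mathcal GY_\star-\mathcal Q\Xi=S\circ Y_\star+O(\eta\sqrt v).$$
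The product of this matrix with $Y'$ has norm at most $C\|Y'\|\,\|Y_\star\|_{\rm op}+C\eta\sqrt v\,\|Y'\|_{\rm op}$. This is $O(\eta v)$ in $L^2$, which proves (27).

**Conclusion –** Since $\bar S=Y_\star+k_\star$, equation (26) becomes
$$\mathbb E[k_\star\mid\mathcal D]=B+\Pi\big(Y_\star\circ\mathbb E[k_\star\mid\mathcal D]\big)+O(\eta\log(1/\alpha)\,v).$$
As $\|Y_\star\|_{\rm op}\le C\sqrt v$, this first gives $\mathbb E[k_\star\mid\mathcal D]=O(v)$. The middle term is then $O(v^{3/2})$. ∎

## Appendix E. Proof of Theorem 3

Here constants depend on $\alpha$, and we write $\varepsilon=\sqrt c$. Set
$$J=c^2a^2(1-a),\qquad J'=c^2a(1-a)^2 .$$
Propositions 6 and 7 hold with error $O(\varepsilon^3)$, and $\|B\|_{L^2}^2=J+O(\varepsilon^6)$. With (5), this gives the stated MMSE and
$$\mathrm{MSE}(\hat S^{\rm AGD})=(1-2\alpha)(1-3\alpha^2/\kappa)+O(\kappa^{-3/2}).$$
The runs are independent given $\mathcal D$, so
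$$\mathrm{MSE}(\hat S_K)=\mathrm{MSE}(\hat S^{\rm AGD})+\frac1K\big[\mathrm{MSE}(S_\infty)-\mathrm{MSE}(\hat S^{\rm AGD})\big].$$
It therefore suffices to treat $K=1$.

Conditional independence also gives $\mathbb E\langle\Pi\bar S_\infty,k_\star\rangle=J/2+O(\varepsilon^5)$. Moreover $\mathbb E\|k_\star\|^2=c(1-a)+o(1)$. We will prove that
$$\mathbb E\|\Pi\bar S_\infty\|^2=c(1-a)-J/2+O(\varepsilon^5). \tag{28}$$
It then follows that $\mathbb E\|S_\infty-S^\star\|^2=2c(1-a)-\frac32J+O(\varepsilon^5)$, which is the claim.

**A third-order expansion –** We have $\|\bar S_t\|_{\rm op}\le C\varepsilon$, so $L_t=\log S_t$ is well defined. In an eigenbasis of $S$, the derivative of $\log$ in the direction $S\circ G$ multiplies $G_{ij}$ by
$$\frac x2\coth\frac x2=1+\frac{x^2}{12}+O(x^4),$$
where $x$ is the difference of the logarithms of the two eigenvalues. Since $\Pi G_t=0$, (14) gives
$$\Pi(L_\infty-L_0)=\Pi R+O(\varepsilon^5),\qquad R=-\frac1{12}\sum_th\,[L_t,[L_t,G_t]]=O(\varepsilon^3).$$

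Put $k=\Pi\bar S_0$, $u=k+Y_\star$ and
$$w=\tfrac12\Pi(u^2-\bar S_0^2)=\tfrac12\Pi(Y_\star^2-Y_0^2)+\Pi\big(k\circ(Y_\star-Y_0)\big).$$
Both $k$ and $u$ have operator norm $O(\varepsilon)$. Expanding the logarithms gives
$$\Pi\bar S_\infty=k+\tfrac12\Pi(\bar S_\infty^2-\bar S_0^2)-\tfrac13\Pi(\bar S_\infty^3-\bar S_0^3)+\Pi R+O(\varepsilon^4).$$
Since $P\bar S_\infty=Y_\star$, it follows that $\bar S_\infty=u+w+O(\varepsilon^3)$. Substituting this back,
$$\|\Pi\bar S_\infty\|^2=\|k\|^2+2\langle k,w\rangle+\|w\|^2+2\langle k\circ u,w\rangle-\tfrac23\langle k,u^3-\bar S_0^3\rangle+2\langle k,R\rangle+O(\varepsilon^5). \tag{29}$$

**The polynomial terms –** The third cumulant in (7) and Lemma B.1 give
$$2\,\mathbb E\langle k,w\rangle=-\mathbb E\operatorname{tr}(kY_0^2)-2\,\mathbb E\operatorname{tr}(k^2Y_0)=-J-2J'+o(1).$$

The next three terms of (29) are sums of expressions $\langle M_1M_2,\mathcal O(M_3M_4)\rangle$. Here $\mathcal O$ is a contraction, each $M_j$ is a bounded linear image of $\bar S_0$ or $\bar S^\star$, and all these maps depend only on $X$.

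Matrix multiplication, as a linear map on pairs of symmetric matrices, has squared Hilbert–Schmidt norm $O(d^3)$. So the coefficients of such an expression form a matrix of nuclear norm $O(d^2)$. The bound (13), applied to the full basis, is $O(d/m^3)$. Fourth cumulants therefore contribute $O(c^3)$, and we may replace $\bar S_0,\bar S^\star$ by Gaussian matrices with the same covariance.

After this replacement, $k$, $Y_0$ and $Y_\star$ are independent given $X$, and $Y_0$ and $Y_\star$ have the same law. Lemma B.1 gives, up to $o(1)$,
$$\mathbb E\|\Pi(Y_\star^2-Y_0^2)\|^2=2J,\qquad \mathbb E\|\Pi(k\circ Y_\star)\|^2=J'/2 .$$
Hence, up to $O(c^3)$,
$$\mathbb E\|w\|^2=J/2+J',\qquad 2\,\mathbb E\langle k\circ u,w\rangle=J',\qquad \mathbb E\langle k,u^3-\bar S_0^3\rangle=0.$$

**The commutator term –** Let $\ell_t=\bar S_0-\sum_{s<t}hg_s$. By (14) and (23), $L_t=\ell_t+O(\varepsilon^2)$. By Lemma A.3, $\|\ell_t\|_{\rm op}=O(\varepsilon)$ w.o.p., with a failure probability that is uniform in $t$. Using (22) and (23), we may replace $(L_t,G_t)$ by $(\ell_t,g_t)$ in $\mathbb E\langle k,R\rangle$ at cost $O(\varepsilon^5)$. We may also pass to Gaussian matrices as above.

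Now apply Wick's formula given $X$. The matrices $k$ and $g_t$ are uncorrelated, and crossing pairings are negligible by (11). Also
$$\mathbb E[k\ell_t\mid X]=\frac{d+1}mI-\Lambda=c(1-a)I+o(1).$$
Therefore
$$\mathbb E\operatorname{tr}\big(k\ell_t^2g_t-2k\ell_tg_t\ell_t+kg_t\ell_t^2\big)=-2c(1-a)\,\mathbb E\langle\ell_t,g_t\rangle,$$
up to errors whose sum over $t$, with weight $h$, is $o(1)$ by (22). Finally,
$$2\sum_th\,\mathbb E\langle\ell_t,g_t\rangle=\mathbb E\|\ell_0\|^2-\mathbb E\|\ell_\infty\|^2+o(1)=o(1),$$
because $\ell_0=k+Y_0$ and $\ell_\infty=k+Y_\star$. So $\mathbb E\langle k,R\rangle=O(\varepsilon^5)$.

Adding the contributions to (29) gives
$$c(1-a)-(J+2J')+(J/2+J')+J'=c(1-a)-J/2,$$
up to $O(\varepsilon^5)$. This is (28). ∎
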